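\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Meeting the Cut-Set Bound in Networks with the Resolvability Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Ramamoorthy gave a coded caching scheme for relay networks with the resolvability property. With $r$ relays per user and $c$ parallel classes, it meets the single-user cut-set bound on both hops once the users cache a fraction $1-1/c$ of the library. We ask how far this fraction can be lowered. With two or more files, no scheme gets below $(c-1)/(r+c-1)$. For all $r,c\ge2$ we construct a very large network on which a linear coded placement attains this value. With at least $c$ files, uncoded placement on the same network needs the fraction $1-O(\log(rc)/c)$, whatever the delivery. For $r=c^2$ the two fractions tend to $0$ and $1$. If the relay-to-user rate is held at its minimum, coded placement then lowers the server-to-relay rate at cache fraction $1/c$ by a factor $\Omega(c/\log c)$. We also show that the optimal fraction is $\Theta(r^{-1/2})$ for every Latin square network, and that it is undecidable whether a network with three parallel classes attains the lower bound.
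\end{abstract}

\section{Introduction}
Coded caching uses the memory of end users to create multicast opportunities. It was introduced in \cite{MN} for users who share one link to a server. In that setting little is lost by filling the caches with plain bits of the files: uncoded placement is optimal within a factor of about two \cite{YMA}.

Tang and Ramamoorthy \cite{TR} studied networks with a layer of relays between the server and the users. Each user is attached to $r$ relays, and the users split into $c$ parallel classes. If a user caches a fraction $\mu$ of the library, the rate of each hop is at least $(1-\mu)/r$. The scheme of \cite{TR} always attains this bound on the second hop. On the first hop it does so only for $\mu\ge1-1/c$, however large $r$ is.

In this work we study the least fraction $\mu^*$ at which both hops meet the bound. From that point on, the links need no more capacity than they would for a single user. Unlike the rates of \cite{TR}, this threshold depends strongly on the topology and on whether the caches are coded.

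\subsection{Main contributions}
Throughout, $r$, $c$ and the number of files $N$ are at least $2$.
\begin{itemize}
\item Every resolvable network has $\mu^*\ge\mu_0:=\frac{c-1}{r+c-1}$, with no restriction on the scheme (Theorem~\ref{th:char}).
\item For all $r$ and $c$ there is a network on which a linear scheme attains $\mu_0$, while for $N\ge c$ uncoded placement needs $\mu\ge1-\frac{4+\ln(rc^2)}{c-1}$. At the minimum second-hop rate, these networks give an unbounded ratio between the first-hop rates of uncoded and coded placement (Theorems~\ref{th:coded} and~\ref{th:uncoded}). The construction is probabilistic and uses a large field and very many users.
\item The networks of Latin squares have $\mu^*=\Theta(r^{-1/2})$, which is far from both $\mu_0$ and the value $2/3$ of \cite{TR} (Theorem~\ref{th:net}).
\item For $c=3$, no algorithm decides whether a given network has $\mu^*=\mu_0$ (Theorem~\ref{th:undec}).
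\end{itemize}

Section~\ref{sec:form} gives the model and reviews earlier work. Section~\ref{sec:scheme} develops the scheme. Section~\ref{sec:perf} compares it with uncoded placement and examines other topologies, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Background}\label{sec:form}
A server has one link to each relay, and each user is linked to $r$ relays. We write $a\in k$ if $a$ is a relay of user $k$, and $\calN(a)$ for the set of users of $a$.

\begin{definition}
A network is \emph{resolvable} if its users can be partitioned into $c$ \emph{parallel classes} so that every relay has exactly one user in each class. It is \emph{simple} if any two users share at most one relay.
\end{definition}

Our $c$ is the parameter $\tilde K$ of \cite{TR}. The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. User $k$ caches a function $Z_k$ of the files, of $MF$ bits, and we put $\mu=M/N$. The placement is \emph{uncoded} if each $Z_k$ is a subset of the bits of the library. User $k$ then requests a file $W_{d_k}$. The server sends $R_1F$ bits $X_a$ to each relay $a$, which sends a function $Y_{ka}$ of $X_a$, of $R_2F$ bits, to each $k\in\calN(a)$. These maps may depend on all the requests. User $k$ decodes from $Z_k$ and $Y_k=(Y_{ka})_{a\in k}$.

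We use the usual closed rate region. Thus $(M,R_1,R_2)$ is \emph{achievable} if there are schemes with $F\to\infty$ that exceed these sizes by $o(F)$ bits and whose error probability vanishes for every request vector. Our lower bounds therefore also hold when no excess is allowed, as in \cite{TR}.

One user can recover the library from its cache and $N$ deliveries. This gives the cut-set bound \cite{Ji,ZY}
\[
R_1,\ R_2\ \ge\ R_0:=(1-\mu)/r .
\]

\begin{definition}
The \emph{threshold} $\mu^*$ is the least $\mu$ for which $(\mu N,R_0,R_0)$ is achievable. The threshold under uncoded placement is $\mu^*_{\rm u}$.
\end{definition}

By memory sharing, the bound is also met for every $\mu>\mu^*$. Equality on the second hop has the following consequences.

\begin{lemma}\label{lem:tight}
Schemes achieving $(\mu N,R_1,R_0)$ satisfy, for all $k$, $n$ and all requests,
\begin{align}
H(W_n\mid Z_k)&=(1-\mu)F+o(F),\label{eq:a}\\
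H(Y_k\mid Z_k,W_{d_k})&=o(F),\label{eq:b}\\
H(Z_k\mid W_2,\dots,W_N)&\le\mu F+o(F).\label{eq:c}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $H(Y_k)\le(1-\mu)F+o(F)$, so Fano's inequality gives ``$\le$'' in (\ref{eq:a}). The $N$ left sides sum to at least $NF-H(Z_k)$, which forces equality. The left side of (\ref{eq:b}) is $H(Y_k,W_{d_k}|Z_k)-H(W_{d_k}|Z_k)$, which is $o(F)$ by Fano's inequality and (\ref{eq:a}). Since the files are independent, the left side of (\ref{eq:c}) is at most $H(Z_k)-\sum_{n\ge2}I(Z_k;W_n)$, and (\ref{eq:a}) applies again.
\end{IEEEproof}

For integer $c\mu$, the uncoded placement of \cite{TR} achieves
\begin{equation}\label{eq:TR}
R_1=\frac{c(1-\mu)}{r(1+c\mu)},\qquad R_2=R_0,
\end{equation}
so $\mu^*_{\rm u}\le1-1/c$. Later work has concentrated on combination networks, which have $h$ relays and $\binom hr$ users. Zewail and Yener \cite{ZY} obtained (\ref{eq:TR}) there without resolvability, and Yan, Wigger and Yang \cite{YWY} lowered the subpacketization. Converse bounds for uncoded placement appear in \cite{Wan1}.

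The closest work is that of Wan, Ji, Piantanida and Tuninetti \cite{Wan2}. They meet the cut-set bound on combination networks at $\mu=1-(h-r+1)/\binom hr$, which equals $\mu_0$ for $r=2$. They also give an example in which coded placement achieves the rate $3/5$ while uncoded placement needs at least $157/255$. We know of no earlier unbounded gap of this kind in the model of \cite{TR}.

\section{Proposed Caching Scheme}\label{sec:scheme}
\subsection{Schemes that meet the cut-set bound}
Our schemes have the form of Algorithm~\ref{alg}. The maps $z_k$ and $v_{ka}$ act on a single file. The piece $v_{ka}$ is what user $k$ obtains through relay $a$, and every other user of $a$ must be able to compute it from its cache.

\begin{algorithm}[t]
\caption{Caching with one sum per relay}\label{alg}
\begin{algorithmic}
\STATE \textbf{Placement:} User $k$ stores $z_k(W_n)$ for every $n$.
\STATE \textbf{Delivery:} Relay $a$ receives $X_a=\sum_{k\in\calN(a)}v_{ka}(W_{d_k})$ and forwards it to all its users.
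\STATE \textbf{Decoding:} User $k$ cancels the other terms of each $X_a$ and recovers $W_{d_k}$ from $z_k(W_{d_k})$ and $(v_{ka}(W_{d_k}))_{a\in k}$.
\end{algorithmic}
\end{algorithm}

A set function $H$ is \emph{almost entropic} if it is a limit of joint entropy functions of finite random variables. These functions form a closed convex cone \cite{ZhY} and obey the Shannon inequalities, so we use the language of random variables for them. We say that $x$ \emph{determines} $y$ if $H(y|x)=0$. Two variables are \emph{equivalent} if each determines the other, and a \emph{unit} variable has entropy $1$.

\begin{definition}
A \emph{$\mu$-system} is an almost entropic function on variables $z_k$ and $v_{ka}$, $a\in k$, such that
\begin{itemize}
\item[(S1)] $H(z_k)\le\mu$ and $H(v_{ka})\le R_0$;
\item[(S2)] $z_j$ determines $v_{ka}$ for all distinct $j,k\in\calN(a)$;
\item[(S3)] $H(z_k,(v_{ka})_{a\in k})\ge1$.
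\end{itemize}
\end{definition}

\begin{theorem}\label{th:char}
In a resolvable network, $(\mu N,R_0,R_0)$ is achievable if and only if a $\mu$-system exists. Consequently $\mu^*$ is the same for all $N\ge2$, and $\mu^*\ge\mu_0$.
\end{theorem}
\begin{IEEEproof}
Suppose that the triple is achievable. Let $z_k=Z_k$. Let $v_{ka}$ be the signal $X_a$ when $k$ requests $W_1$ and everyone else requests $W_2$. Condition all entropies on $W_2,\dots,W_N$ and divide by $F$. The result lies in the almost entropic cone, and we take a subsequential limit. Then (S1) follows from (\ref{eq:c}) and $R_1=R_0$, and (S3) from Fano's inequality.

For (S2), keep the same requests. The $r$ signals received by $j$ have joint entropy at least $rR_0F-o(F)$, so each has entropy $R_0F+o(F)$. As $Y_{ja}$ is a function of $X_a$ and $R_1=R_0$, we get $H(X_a|Y_{ja})=o(F)$. Now (\ref{eq:b}) gives $H(X_a|Z_j,W_2)=o(F)$.

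Conversely, take random variables whose entropies are within $\eta$ of a $\mu$-system. Append to $z_j$ the variables that it should determine. This makes (S2) exact and adds $O(\eta)$ to its entropy. Assign to each word of $F$ bits an independent sequence of $\lceil F/(1-2\eta)\rceil$ independent samples of all the variables. This defines $z_k$ and $v_{ka}$ as maps on files.

The joint entropy in (S3) is at least $1-\eta$, so by the usual random coding argument these maps identify a uniform file with probability tending to $1$. By source coding, their values can be described with $(\mu+O(\eta))F$ and $(R_0+O(\eta))F$ bits, again with vanishing error. Fix a good assignment, run Algorithm~\ref{alg} on the descriptions, and let $\eta\to0$.

Finally, $\mu+rR_0=1$. Hence (S1) holds with equality, and $z_k$ and the $v_{ka}$, $a\in k$, are mutually independent. By (S2), each of the $c$ variables $v_{ka}$ at a relay $a$ is then independent of the other $c-1$ taken together. So these $c$ variables are mutually independent. Since $z_k$ determines $c-1$ of them, $\mu\ge(c-1)R_0$, that is, $\mu\ge\mu_0$.
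\end{IEEEproof}

\subsection{Attaining the lower bound}
It is convenient to build networks in stages. A \emph{partial network} is defined like a simple resolvable network, except that each user has between $1$ and $r$ relays.

\begin{definition}
A \emph{tight system} on a partial network is an almost entropic function such that
\begin{itemize}
\item[(T1)] $H(z_k)=c-1$ and $H(v_{ka})=1$;
\item[(T2)] $z_j$ determines $v_{ka}$ for all distinct $j,k\in\calN(a)$;
\item[(T3)] $z_k$ and the $v_{ka}$, $a\in k$, are mutually independent.
\end{itemize}
It is \emph{linear} if the variables are subspaces over a finite field and $H$ is the dimension of their sum.
\end{definition}

As in the last proof, the $c$ variables $v_{ka}$ at a relay $a$ are independent, and
\begin{equation}\label{eq:simplex}
z_k\text{ is equivalent to }(v_{ja})_{j\in\calN(a)\setminus\{k\}}.
\end{equation}

If every user has $r$ relays, a tight system is just a $\mu_0$-system multiplied by $r+c-1$. A linear one then gives a zero-error scheme with $r+c-1$ symbols per file. Indeed, over a large extension field $\FF$, some linear map to $\FF^{r+c-1}$ is bijective on each space $z_k+\sum_{a\in k}v_{ka}$. The images of the vectors act on files in $\FF^{r+c-1}$ by inner product.

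\begin{example}\label{ex:two}
In a simple network with $c=2$, let the $z_k$ be independent unit variables, and let $v_{ka}=z_j$ for the other user $j$ of $a$. This system is tight, so $\mu^*=1/(r+1)$. For the nine-relay network of \cite[Example~2]{TR}, the threshold is $1/4$, whereas (\ref{eq:TR}) needs $1/2$.
\end{example}

\begin{example}\label{ex:B}
Let $E$ be an ordered set of $r+c-1$ independent unit variables. The network $\calB$ has a user $(i,S)$ in class $i\in\mathbb Z_c$ for each $(c-1)$-subset $S$ of $E$. It has a relay $(j,C)$ for each $j\in\mathbb Z_c$ and each $C=\{e_0<\dots<e_{c-1}\}\subseteq E$, joined to the users $(j+m,C\setminus\{e_m\})$ for $0\le m<c$.

A user $(i,S)$ has exactly one relay for each $e\notin S$. Two users of a relay determine both $C$ and $j$, so $\calB$ is simple. Taking $z=S$ and $v=e$ gives a tight system. This is a subset placement of the kind used for the shared link in \cite{SZG}.
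\end{example}

\begin{lemma}\label{lem:complete}
From a partial network $\calP$ one can compute a simple resolvable network $\calP^+\supseteq\calP$, with $r$ relays per user and $c$ classes, that has a tight system if and only if $\calP$ has one. The same holds for linear tight systems.
\end{lemma}
\begin{IEEEproof}
For each relay $a$ of $\calP$, take a disjoint copy $\calB_a$ of $\calB$ and identify $a$ with one of its relays, preserving classes. A user $k$ of $\calP$ with relays $a_1,\dots,a_D$ now has a copy $k_s$ in each $\calB_{a_s}$. Choose distinct relays $b_2,\dots,b_D$ of $k_1$ other than $a_1$. For $s\ge2$, move $a_s$ from $k_s$ to $k_1$, and move $b_s$ from $k_1$ to $k_s$. Do this for every $k$. Degrees and resolvability are preserved, and identifying $k$ with $k_1$ embeds $\calP$.

Suppose that two users now share two relays. If both relays lie in one $\calB_a$, undoing the moves contradicts the simplicity of $\calB$. If they lie in different copies $\calB_a$ and $\calB_b$, the users are copies of two users of $\calP$ that share $a$ and $b$. This is also impossible, so $\calP^+$ is simple.

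A tight system on $\calP^+$ restricts to one on $\calP$. Conversely, given one on $\calP$, use Example~\ref{ex:B} in $\calB_a$, with $E$ consisting of the $c$ variables at $a$ and $r-1$ fresh independent unit variables. By (\ref{eq:simplex}), all copies of $k$ have caches equivalent to $z_k$, so the moves preserve (T2). The variables $v$ of a copy of $k$ are distinct fresh variables and, for $k_1$, the original $v_{ka_s}$. Hence (T3) holds. Both directions preserve linearity.
\end{IEEEproof}

\subsection{A network designed for coded placement}
Example~\ref{ex:B} needs no coding in the caches. We now construct a network that has enough algebraic structure for a linear scheme but looks random to any set of users. Let $q$ be a prime power. Here and in Lemma~\ref{lem:count} and Theorem~\ref{th:uncoded}, asymptotics refer to $q\to\infty$ with $r$ and $c$ fixed.

Let $\Omega$ be the set of tuples $\omega=(A,u,w_1,\dots,w_c)$ with $A\in\FF_q^{r\times(c-1)}$, $u\in\FF_q^r$ and $w_i\in\FF_q^{c-1}$. Put $\kappa=|\Omega|$ and
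\[
\lambda_i(\omega)=A+uw_i^{\mathsf T}.
\]
The \emph{initial network} has $r$ layers of relays, each a copy of $\Omega$. It has $c$ classes of $\kappa$ users, so $K_0=c\kappa$ users in all. In each class the users are labeled by $r\times(c-1)$ matrices, with every label used equally often. Independently for each layer and each class $i$, join the relays to the users by a uniformly random bijection in which relay $\omega$ gets a user with label $\lambda_i(\omega)$.

Call a user \emph{bad} if one of the following holds.
\begin{itemize}
\item One of its relays has affinely dependent $w_1,\dots,w_c$.
\item The vectors $u$ of its $r$ relays are linearly dependent.
\item It shares two relays with another user.
\end{itemize}
Delete all relays of bad users, and then all isolated users. This leaves a partial network $\calP_q$. Let $\calG_q=\calP_q^+$. A user is \emph{full} if it has kept all its $r$ relays in $\calP_q$. Such a user gains no new relay in $\calG_q$.

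\begin{theorem}\label{th:coded}
With probability $1-o(1)$, there are $(1-o(1))K_0$ full users, and $\calG_q$ is a simple resolvable network with $\mu^*=\mu_0$. A linear scheme with $r+c-1$ field symbols per file attains this threshold with zero error.
\end{theorem}
\begin{IEEEproof}
For a fixed user, the parts $(u,w_1,\dots,w_c)$ of its $r$ relays are independent and uniform. The first two defects therefore have probability $O(1/q)$. Its neighbors in a given class and two given layers coincide with probability at most $q^{-r-c(c-1)}$, the reciprocal of the number of users per label. By Markov's inequality, with probability $1-o(1)$ at most $K_0/\sqrt q$ users are bad. Then at most $rcK_0/\sqrt q$ users are not full.

It remains to give a linear tight system on $\calP_q$. For a user $k$ with label $\Lambda$, let
\[
z_k=\{(x,\Lambda x):x\in\FF_q^{c-1}\}\subset\FF_q^{c-1}\oplus\FF_q^r .
\]
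Consider a surviving relay $a$ with tuple $\omega$, and its user $k$ in class $i$. By affine independence there are $x\in\FF_q^{c-1}$ and $t\in\FF_q$ with $w_j^{\mathsf T}x=t$ for $j\ne i$ and $w_i^{\mathsf T}x=t+1$. Let $v_{ka}$ be spanned by $(x,Ax+tu)$.

For $j\ne i$ this vector equals $(x,\lambda_j(\omega)x)$, which gives (T2). Modulo $z_k$ it equals $(0,-u)$. The vectors $u$ at a surviving user are independent, which gives (T1) and (T3). Lemma~\ref{lem:complete} finishes the proof.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}
\subsection{Comparison with uncoded placement}
We first show that when $R_2=R_0$, any delivery obeys the bounds that would hold if each missing bit came through a single relay. The proof combines the acyclic argument used in \cite{Wan1} with two facts on polymatroids \cite[Ch.~44]{Sch}. For a monotone submodular $\rho$ on subsets of $Q$ with $\rho(\emptyset)=0$, let $P(\rho)$ be the set of $x\in\mathbb R_{\ge0}^Q$ with $x(B):=\sum_{b\in B}x(b)\le\rho(B)$ for all $B$. Then
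\begin{align}
P(\rho_1+\rho_2)&=P(\rho_1)+P(\rho_2),\label{eq:p1}\\
\max_{x\in P(\rho),\,x\le\mathbf 1}x(Q)&=\min_{B\subseteq Q}\big(\rho(B)+|Q\setminus B|\big).\label{eq:p2}
\end{align}

\begin{lemma}\label{lem:unc}
Let $N\ge c$, and let $(\mu N,R_1,R_0)$ be achievable with uncoded placement in a resolvable network. Then there are a random set $T$ of users, with $\Pr(k\in T)=\mu$ for all $k$, and random relays $\alpha(k)\in k$, defined for $k\notin T$, such that for every relay $a$
\begin{equation}\label{eq:u1}
R_1\ge\sum_{k\in\calN(a)}\EE\,\frac{\mathbf 1\{\alpha(k)=a\}}{1+|T\cap\calN(a)|}.
\end{equation}
If $R_1=R_0$, then almost surely, for every $k\notin T$, all other users of $\alpha(k)$ lie in $T$.
\end{lemma}
\begin{IEEEproof}
Fix $s\in\mathbb Z_N$, and let class $i$ request file $i+s$ modulo $N$. Write $W_B$ for the bits in a set $B$ of library positions. Let $Q_k$ be the positions of $W_{d_k}$ that $k$ does not cache. By (\ref{eq:a}), $|Q_k|=(1-\mu)F+o(F)$. For $B\subseteq Q_k$ put
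\[
\rho_{ka}(B)=I(Y_{ka};W_B\mid Z_k,W_{Q_k\setminus B}).
\]
This function is monotone and submodular because the bits are independent. By (\ref{eq:b}) and Fano's inequality, uniformly in $B$,
\begin{align*}
\sum_{a\in k}\rho_{ka}(B)&\ge H(Y_k\mid Z_k,W_{Q_k\setminus B})-o(F)\\
&\ge|B|-o(F).
\end{align*}
By (\ref{eq:p1}) and (\ref{eq:p2}) there are $x_{ka}\in P(\rho_{ka})$ with $\sum_ax_{ka}\le\mathbf 1$ and $\sum_ax_{ka}(Q_k)\ge|Q_k|-o(F)$.

Order the users of a relay $a$ as $k_1,\dots,k_c$. Their requests are distinct. Let $B_i$ be the positions of the file requested by $k_i$ that none of $k_1,\dots,k_i$ caches. Let $C_i$ consist of the positions cached by these $i$ users and those of the files requested by $k_1,\dots,k_{i-1}$. Then $B_i\cap C_i=\emptyset$ and $B_i\cup C_i\subseteq C_{i+1}$. Also, $W_{C_i}$ includes the bits conditioned on in $\rho_{k_ia}(B_i)$. By the chain rule and the independence of the bits,
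\[
H(X_a)\ge\sum_iI(X_a;W_{B_i}|W_{C_i})\ge\sum_i\rho_{k_ia}(B_i),
\]
and the last sum is at least $\sum_ix_{k_ia}(B_i)$.

Now pick a uniform position $b$ of the library, and let $T$ be the set of users that cache it. For $k\notin T$, take the unique $s$ for which $k$ requests the file containing $b$, and set $\alpha(k)=a$ with probability $x_{ka}(b)$. The probability left unassigned is $o(1)$. Averaging over $s$ and passing to a subsequential limit gives, for every ordering,
\begin{equation}\label{eq:order}
R_1\ge\sum_i\Pr\big(\alpha(k_i)=a,\ k_1,\dots,k_i\notin T\big).
\end{equation}
The average of (\ref{eq:order}) over all orderings is (\ref{eq:u1}).

Let $R_1=R_0$. The first term of (\ref{eq:order}) shows that $\Pr(\alpha(j)=a)\le R_0$. These probabilities sum to $rR_0$ over $a\in j$, so each equals $R_0$. An ordering that starts with $j,k$ now gives $\Pr(\alpha(k)=a,\ j\notin T)=0$.
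\end{IEEEproof}

The last condition of the lemma is that of a strong covering in the hat problem of Lenstra and Seroussi \cite{LS}, where the counting bound $\mu_0$ also appears. We show that the initial network has no small coverings of this kind. Call a relay \emph{$g$-heavy} for $T$ if at least $g$ of its users lie in $T$.

\begin{lemma}\label{lem:count}
With probability $1-o(1)$, the initial network has both of the following properties.
\begin{itemize}
\item[(a)] Suppose that $\varepsilon=\frac{3+\ln(rc^2)}{c-1}<1$, and let $m=\lceil\varepsilon K_0\rceil$. If $T$ omits exactly $m$ users, then fewer than $m$ relays are $(c-1)$-heavy for $T$.
\item[(b)] If $|T|=\theta K_0$ with $0<\theta\le1/4$, and $g\ge4c\theta\ln(e/\theta)+\ln r+3$ is an integer, then fewer than $\kappa/4$ relays are $g$-heavy for $T$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Fix any $T$ with $|T|=\theta K_0$, and positive integers $m$ and $g\le c$. Let $f_i(\Lambda)$ be the fraction of the class-$i$ users with label $\Lambda$ that lie in $T$, and let $\theta_i$ be the mean of $f_i$. Put $\bar f_i(A,u)=\EE_wf_i(A+uw^{\mathsf T})$. The additive character indexed by a matrix $B$ survives this average exactly when $B^{\mathsf T}u=0$. By Parseval's identity,
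\[
\EE(\bar f_i-\theta_i)^2=\sum_{B\ne0}|\hat f_i(B)|^2\Pr_u(B^{\mathsf T}u=0)\le1/q .
\]
For uniform $\omega$, the $\lambda_i(\omega)$ are independent given $(A,u)$. Hence $\EE_\omega\prod_{i\in I}f_i(\lambda_i(\omega))\le\prod_{i\in I}\theta_i+c/\sqrt q$ for every set $I$ of classes. By Maclaurin's inequality, the sum of these expectations over $|I|=g$ is at most $\binom cg\theta^g+o(1)$, uniformly in $T$.

Choose $m$ distinct relays and a set of $g$ classes for each. The probability that all the specified users lie in $T$ is at most the product of the corresponding values $f_i(\lambda_i(\omega))$. This is because users with the same layer, class and label are drawn without replacement, and different such groups are independent. Summing over the choices and using $m!\ge(m/e)^m$, the probability of at least $m$ relays being $g$-heavy is at most
\begin{equation}\label{eq:first}
\left(\frac{er\kappa}{m}\left[\binom cg\theta^g+o(1)\right]\right)^{m}.
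\end{equation}

For (a), there are at most $(e/\varepsilon)^m$ sets $T$, and $\theta\le1-\varepsilon$. Since $\varepsilon>1/c$, the total failure probability is at most
\[
\big(e^2rc^2e^{-\varepsilon(c-1)}+o(1)\big)^m=(e^{-1}+o(1))^m .
\]

For (b), we may assume $g\le c$, and we take $m=\lceil\kappa/4\rceil$. The number of sets of size $\theta K_0$ is at most $(e/\theta)^{\theta c\kappa}\le(e^{g-3}/r)^m$. Also $g\ge4\ln(4e)\,c\theta\ge e^2c\theta$, so $\binom cg\theta^g\le(ec\theta/g)^g\le e^{-g}$. Summing (\ref{eq:first}) over all $T$ and $g$ gives at most $cK_0(4e^{-2}+o(1))^m=o(1)$.
\end{IEEEproof}

\begin{theorem}\label{th:uncoded}
With probability $1-o(1)$, the network $\calG_q$ has the following two properties for all $N\ge c$. First,
\begin{equation}\label{eq:gap1}
\mu^*_{\rm u}\ge1-\frac{4+\ln(rc^2)}{c-1}.
\end{equation}
Second, if $0<\mu\le1/8$ and $(\mu N,R_1,R_0)$ is achievable with uncoded placement, then
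\begin{equation}\label{eq:gap2}
R_1\ge\frac{c}{5r\,\big(8c\mu\ln(2/\mu)+\ln r+4\big)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume the conclusions of Theorem~\ref{th:coded} and Lemma~\ref{lem:count}, and take $T$ and $\alpha$ from Lemma~\ref{lem:unc}.

For (\ref{eq:gap1}), let $R_1=R_0$. We may assume $\varepsilon<1$. Suppose that $S$ is a set of $m=\lceil\varepsilon K_0\rceil$ full users outside $T$. For $k\in S$, the relay $\alpha(k)$ belongs to the initial network and has no other user in $S$. This gives $m$ relays that are $(c-1)$-heavy for the complement of $S$, contrary to (a). So fewer than $\varepsilon K_0$ full users lie outside $T$. Taking expectations gives $(1-\mu)(1-o(1))\le\varepsilon$, and (\ref{eq:gap1}) follows for large $q$.

For (\ref{eq:gap2}), let $T_0$ be the part of $T$ in $\calP_q$, and put
\[
g=\big\lceil8c\mu\ln(e/(2\mu))+\ln r+3\big\rceil .
\]
With probability at least $1/2$ we have $|T_0|\le2\mu K_0\le K_0/4$. In that event (b) applies, since $\theta\ln(e/\theta)$ is increasing, and fewer than $K_0/4$ users have a $g$-heavy relay in $\calP_q$. Thus at least $(1/2-o(1))K_0$ full users lie outside $T$ and have $1+|T\cap\calN(a)|\le g$ at all their relays. Sum (\ref{eq:u1}) over the at most $r\kappa$ relays of $\calP_q$. This gives $r\kappa R_1\ge(1/4-o(1))c\kappa/g$, which implies (\ref{eq:gap2}).
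\end{IEEEproof}

Comparing (\ref{eq:TR}) with (\ref{eq:gap2}) at its corner points $0<\mu\le1/8$ shows that on $\calG_q$ the scheme of \cite{TR} is within a factor $O(\log(rc))$ of every uncoded placement with the same $R_2$. Coded placement can do much better.

\begin{example}
Let $r=c^2$, $c\ge8$ and $N\ge c$. For large $q$ we obtain a network with
\[
\mu^*<\frac1c\qquad\text{and}\qquad\mu^*_{\rm u}\ge1-\frac{4+4\ln c}{c-1}.
\]
At $\mu=1/c$, coded placement achieves $R_1=R_2=R_0$. Uncoded placement with $R_2=R_0$ needs $R_1\ge cR_0/(50\ln c+48)$.
\end{example}

\subsection{Latin squares and nets}
A resolvable network is a \emph{net} if any two users in different classes share exactly one relay. Each class then has $r$ users. Any two or more parallel classes of an affine plane form a net, as in the examples of \cite{TR}. The nets with $c=3$ are the Latin squares: the relays are the cells, and the users are the rows, columns and symbols.

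\begin{theorem}\label{th:net}
Every net with $c\ge3$ has $\mu^*\ge1/(2\sqrt{r+1})$. Every simple resolvable network with $c=3$ has $\mu^*<\sqrt{2/r}$. In particular, $\mu^*=\Theta(r^{-1/2})$ for all Latin squares of order $r$.
\end{theorem}
\begin{IEEEproof}
Take a $\mu$-system on a net. Index the relays by their users $(x,y)$ in the first two classes, and let $v_{xy}$ be the variable $v$ of the third-class user at that relay. Both $z_x$ and $z_y$ determine it. Let $J$ be a uniformly random set of $m<r$ users of the first class. For each third-class user $k$, (S1) and (S3) give
\begin{equation}\label{eq:net}
1\le(m+1)\mu+\sum_{(x,y)\in k}H\big(v_{xy}\mid(z_j)_{j\in J}\big).
\end{equation}
The terms with $x\in J$ vanish, and the others are at most $H(v_{xy}\mid(v_{jy})_{j\in J})$.

Fix $y$ and reveal the variables $v_{xy}$ in random order. The expected entropy increments are nonincreasing and sum to at most $H(z_y)\le\mu$. So increment number $m+1$ is at most $\mu/(m+1)$. Averaging (\ref{eq:net}) over $J$ and the $r$ users $k$ yields
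\[
1\le(m+1)\mu+\frac{(r-m)\mu}{m+1}=\mu\Big(m+\frac{r+1}{m+1}\Big).
\]
The choice $m=\lceil\sqrt{r+1}\,\rceil-1$ proves the lower bound.

For the upper bound, let $s$ be the largest integer with $r'=\binom s2\le r$. Work in the space of quadratic forms in $s$ variables over a large finite field. Give each user a linear form $\ell_k$, and let $z_k$ be the $s$-dimensional space of its multiples. Let $v_{ka}=\ell_i\ell_j$, where $i$ and $j$ are the other users of $a$. Then (S2) holds.

The quotient by $z_k$ is the space of quadratic forms in $s-1$ variables, of dimension $r'$. By simplicity, the $2r$ neighbors of $k$ are distinct. Any $r'$ of its products can therefore be specialized to the monomial basis of the quotient. For generic forms, every such set is thus a basis.

Take the direct sum of $r$ copies of this construction. In each copy, user $k$ keeps $r'$ of its variables $v_{ka}$ and replaces the others by zero, rotating the choice cyclically. The dimensions of $z_k$, of $v_{ka}$ and of $z_k+\sum_av_{ka}$ are then $rs$, $r'$ and $r(s+r')$. Dividing by the last number gives a $\mu$-system with $\mu=2/(s+1)$. Since $\binom{s+1}2>r$, this is less than $\sqrt{2/r}$.
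\end{IEEEproof}

Table~\ref{tab} collects the thresholds found so far.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Cache fraction at which both hops meet the cut-set bound}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Network & Scheme of \cite{TR} & Optimum\\
\hline
Any resolvable & $1-1/c$ & $\ge\mu_0$\\
Simple, $c=2$ & $1/2$ & $1/(r+1)$\\
Latin square & $2/3$ & $\Theta(r^{-1/2})$\\
$\calG_q$ & $1-1/c$ & $\mu_0$\\
$\calG_q$, uncoded, $N\ge c$ & $1-1/c$ & $1-O(\log(rc)/c)$\\
\hline
\end{tabular}
\end{table}

\subsection{Which networks attain the lower bound}
By Example~\ref{ex:two}, all simple networks with two classes attain $\mu_0$. For three classes the question has no algorithmic answer. Matroids were turned into network coding problems in \cite{DFZ}, and undecidability results for general network coding appear in \cite{Li,KY}. Here the caches and link rates are uniform and all requests are allowed, so the topology alone must carry the matroid.

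We use two known results. First, no algorithm decides whether the rank function of a finite simple matroid of rank three is almost entropic. This is due to Yashfe \cite[Theorem~1 and Section~7]{Ya}, whose instances are the rank-three partial Dowling geometries of \cite{KY}. Second, if $H$ is almost entropic, then so is its truncation $\min(H,t)$ for any $t\ge0$ \cite{MC}.

\begin{theorem}\label{th:undec}
Fix $N\ge2$. No algorithm decides, given a simple resolvable network with three parallel classes and any number $r$ of relays per user, whether $\big(\frac{2N}{r+2},\frac1{r+2},\frac1{r+2}\big)$ lies in the closed achievable region.
\end{theorem}
\begin{IEEEproof}
Given a simple matroid of rank three, we construct a partial network that has a tight system exactly when the matroid is almost entropic. Lemma~\ref{lem:complete}, with $r$ the maximum degree, and Theorem~\ref{th:char} then give the result.

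\emph{Construction.} To \emph{link} two users of different classes means to add a relay joined to them and to a new user of the third class, who gets no other relay.

Each \emph{main user} carries a set of points of the matroid. For each rank-two flat, create one main user, of any class, carrying that flat. For each basis $\{P,Q,S\}$, create three main users of different classes, carrying $\{Q,S\}$, $\{P,S\}$ and $\{P,Q\}$, and join them to one relay.

For each point $P$, create a sufficiently long \emph{chain} of users $p_1,p_2,\dots$, with $p_i$ in class $i\bmod3$. Link $p_i$ to $p_{i+1}$ and $p_{i+2}$. Link each main user that carries $P$ to two consecutive chain users of the other two classes, using disjoint pairs for different main users. No two users share two relays.

\emph{From the matroid to a tight system.} Regard the points as unit variables, and adjoin a fresh unit variable $w_p$ for each chain user $p$. Let $z_p=(P,w_p)$ in the chain of $P$, and let the cache of a main user be its set of points.

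Each relay is now assigned three independent variables. A basis relay gets $P,Q,S$. A link between chain users $p,p'$ gets $P,w_p,w_{p'}$. A link between $p$ and a main user gets $P,w_p,Q$, where $Q\ne P$ is a point of that main user. The new user of a link caches the two variables other than $P$. At every relay, each user's cache is equivalent to two of the three variables, and we let its $v$ be the third. This gives (T1) and (T2).

The variables $v$ of a chain user are distinct fresh variables and at most one point $Q\ne P$. Those of a main user are distinct fresh variables and at most one point that completes its set to a basis. The new users have only one relay. Hence (T3) holds.

\emph{From a tight system to the matroid.} We use the following Shannon-type fact. If two variables are conditionally independent given a third, then anything that each of them determines is determined by the third.

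For users $x,y$ with a common relay, let $x\wedge y$ be the variable $v$ of its third user. By (\ref{eq:simplex}), both $z_x$ and $z_y$ determine it, and they are conditionally independent given it. Thus
\begin{itemize}
\item[($*$)] a unit variable that is determined by each of $z_x$ and $z_y$ is equivalent to $x\wedge y$.
\end{itemize}

Suppose that $x,y,k$ are pairwise linked, with $k$ linked to $x$ through $a$ and to $y$ through $b\ne a$. By (\ref{eq:simplex}), $(z_k,v_{ka})$ determines $z_x$ and $(z_k,v_{kb})$ determines $z_y$. Each pair thus determines $x\wedge y$. By (T3) the pairs are conditionally independent given $z_k$, so $z_k$ determines $x\wedge y$. By ($*$), the variables $x\wedge y$, $x\wedge k$ and $y\wedge k$ are equivalent. This is the classical fact that three pairwise meeting lines, not all in one plane, are concurrent; compare \cite[Section~3]{Ya}.

It follows that all the variables $p_i\wedge p_{i+1}$ in the chain of $P$ are equivalent to one unit variable $[P]$, and that the cache of every main user carrying $P$ determines $[P]$. The variables $[P]$ of a rank-two flat therefore have joint entropy at most $2$. For a basis $\{P,Q,S\}$, ($*$) shows that $[P],[Q],[S]$ are equivalent to the three variables at its relay, so they are independent. Every pair of points lies in a basis. Hence $\min(H,3)$, restricted to the variables $[P]$, is the rank function of the matroid, which is therefore almost entropic.
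\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
The cache fraction $1-1/c$ at which the scheme of \cite{TR} meets the cut-set bound can be lowered to $(c-1)/(r+c-1)$ on suitable resolvable networks, and no further on any of them. On the networks $\calG_q$ with $r=c^2$ and large $c$, almost all of this improvement requires coding in the caches. Latin squares allow only a partial improvement, and the networks that allow the full one cannot be recognized by an algorithm.

The rate gap in Theorem~\ref{th:uncoded} is proved only for $R_2=R_0$, and we do not know whether it persists when the second hop is unconstrained. It would also be useful to have small explicit networks with such a gap, and to determine $\mu^*$ for a complete affine plane.

\end{document}
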